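# Attention-based PCA without a rank constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-one attention layer trained to reconstruct Gaussian tokens is known to find their leading principal component. We show that a finite context produces principal component analysis (PCA) with no rank constraint or penalty. We study the population risk of a softmax layer with full key–query and value matrices, which reconstructs a Gaussian token from $L$ other tokens. Throughout, we assume that no single eigenvalue dominates an explicit water-filling allocation.

For one head, every optimal pair of weight matrices retains a leading eigenspace of the covariance and discards the other components exactly. The cutoff is the water-filling level for a budget close to $L/e$. When the dimension is proportional to $L$ and the top eigenvalue is comparable to the mean eigenvalue, gradient flow from a Gaussian initialization reaches this optimum with high probability. For any fixed number $H\ge2$ of heads, the optimal risk over all weights asymptotically follows the same law with budget $(H-1)L$.

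## 1 Introduction

Attention (Vaswani et al., 2017) represents a token by a weighted average of the tokens around it. It is natural to ask which features of the data survive this averaging once the layer has been trained without labels. Maulen-Soto and Boyer (2026) gave an answer for Gaussian tokens: a head with key–query matrix $\mu\mu^\top$, trained by reconstruction on long prompts, aligns $\mu$ with the top eigenvector of the covariance.

In that model the dimension reduction is imposed by the parametrization. On an infinite Gaussian prompt, a softmax head is a linear map of its query (Castin et al., 2025; Boursier and Boyer, 2025). With a rank constraint it behaves like a linear autoencoder, which performs PCA (Baldi and Hornik, 1989). Without one, the optimal map is the identity. This leaves open whether attention itself selects principal components.

We show that it does, through the sampling noise of a finite context. This noise has mostly been studied as a deviation from the infinite-prompt limit, either at fixed weights (Bohbot et al., 2026; Yang, 2026) or along training (Boursier and Boyer, 2025; Goel et al., 2026). In particular, Yang computes its leading term in fixed dimension. In high dimension the noise determines the optimum, because it acts as a squared nuclear norm penalty. The same penalty arises from dropout in matrix factorization (Cavazza et al., 2018; Mianjy et al., 2018), and its solution is the classical water-filling rule of linear coding (Lee and Petersen, 1976). Low-rank attention has also been explained by explicit weight decay (Kobayashi et al., 2024), which is absent here.

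The closest analysis is that of Chen et al. (2024), for multi-task in-context regression. They describe the optimal single head as an allocation of an attention budget among tasks. They also bound the multi-head loss from below for equiangular weights and homogeneous tasks, and they study gradient flow from weights aligned with the task basis. The constants $e$ and $H-1$ have precedents in their work, and He et al. (2025) show how differences of softmax heads emulate linear attention. Our results concern unsupervised reconstruction. They give an exact rank, require no alignment at initialization, and bound the risk of arbitrary multi-head weights.

**Contributions.** Tokens are i.i.d. $\mathcal N(0,\Sigma)$, a token does not attend to itself, and we work with the population risk. The theorems require a spectral parameter $\delta$, defined in (4), to be small.

- **An exact cutoff for one head.** The minimizer is unique up to a rotation symmetry, and its query and value matrices are supported exactly on a leading eigenspace. All other critical points below an explicit risk level are strict saddles (Theorem 1).
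- **Training from random weights.** Suppose the dimension is proportional to $L$ and the top eigenvalue is at most a constant times the mean. Gradient flow on both matrices of one head then finds this minimizer with high probability (Theorem 2).
- **The optimal risk for any fixed number of heads.** It is asymptotically the water-filling error with budget $L/e$ for one head and $(H-1)L$ for $H\ge2$ heads. On average over the context, every nearly optimal layer applies approximately the same PCA filter (Theorem 3).

**Organization.** Section 2 treats one head and Section 3 treats several. Section 4 applies the results to spiked and power-law spectra. Appendix A contains the proofs, and Appendix B the technical lemmas.

## 2 Training dynamics of an unconstrained softmax head

### 2.1 Model and risk function

**Setting.** Let $X_0,X_1,\dots,X_L$ be i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $L\ge2$. The eigenvalues of $\Sigma$ are $\sigma_1\ge\dots\ge\sigma_d>0$, with orthonormal eigenvectors $u_i$. Put $\Theta=\Sigma^{1/2}$ and $\theta_i=\sqrt{\sigma_i}$. For a fixed $\lambda>0$ and arbitrary $A_h,V_h\in\mathbb R^{d\times d}$, define

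$$
T=\sum_{h=1}^H V_h\sum_{k=1}^L\operatorname{softmax}_k\big(\lambda X_k^\top A_hX_0\big)\,X_k,
\qquad
\mathcal R=\mathbb E\|X_0-T\|^2. \tag{1}
$$

Unlike Maulen-Soto and Boyer, we exclude $X_0$ from the sum. Otherwise a full-rank head could simply copy $X_0$ when $d\gg\ln L$.

We use the whitened variables
$$z=\Theta^{-1}X_0,\quad Z_k=\Theta^{-1}X_k,\quad B_h=\lambda\Theta A_h\Theta,\quad W_h=V_h\Theta .$$
The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$.

In this section $H=1$. The risk is then invariant under $(B,W)\mapsto(OB,WO^\top)$ for orthogonal $O$. We call these maps *key rotations*.

**A closed form at finite length.** For $s\ge0$, let $p=\operatorname{softmax}(\sqrt s\,\xi)$ with $\xi\sim\mathcal N(0,I_L)$, and let $P_j=\sum_kp_k^j$. Set
$$q(s)=\mathbb E P_2,\qquad w(s)=\mathbb E[P_3-P_2^2].$$

**Proposition 1 (Finite-prompt risk).** *With $q$ and $w$ evaluated at $s=\|Bz\|^2$,*
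$$
\mathcal R=\mathbb E\Big[(1-q)\|(\Theta-WB)z\|^2+q\big(\|\Theta z\|^2+\|W\|_F^2\big)-6w\|WBz\|^2\Big]. \tag{2}
$$

**Water-filling.** For a budget $n>0$, let $\tau(n)$ be the unique solution of
$$\sum_i(\theta_i/\tau-1)_+=n.$$
The associated PCA filter and error are
$$
F_n=\sum_i\Big(1-\frac{\tau(n)}{\theta_i}\Big)_+u_iu_i^\top,
\qquad
\mathcal E(n)=\sum_i\theta_i\min\{\theta_i,\tau(n)\}.
$$
By Lemma 2,
$$
\mathcal E(n)=\min_M\Big\{\|\Theta-M\|_F^2+\frac1n\|M\|_*^2\Big\}, \tag{3}
$$
and the minimum is attained at $M=\Theta F_n$.

A heuristic links (2) to (3). If $s$ concentrates, then $q\approx e^s/L$, and factoring $M=WB$ costs at least $\|W\|_F^2=\|M\|_*^2/s$. The resulting penalty is $e^s\|M\|_*^2/(sL)$, which is smallest at $s=1$.

Our small parameter is
$$
\delta=\frac{\theta_1}{L\,\tau(L)}. \tag{4}
$$
Here $\delta-1/L$ is the share of the budget $L$ given to the first component. In particular $\delta>1/L$, so a small $\delta$ forces a long context. No eigengap is assumed.

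### 2.2 Optimization landscape

**Theorem 1 (Landscape and exact rank).** *Let $H=1$ and $\varepsilon\in(0,1/e)$, and put $\Omega=\{(A,V):\mathcal R\le\mathcal E(\varepsilon L)\}$. There is $\delta_0(\varepsilon)>0$ such that the following holds whenever $\delta\le\delta_0$. Implied constants depend only on $\varepsilon$.*

1. *The risk attains its minimum, which is less than $\mathcal E(\varepsilon L)$. The minimizer is unique up to key rotations.*
2. *There is $n=(1+O(\delta))L/e$ such that every minimizer satisfies*
$$
\operatorname{range}(A^\top)=\operatorname{range}(V)=\operatorname{span}\{u_i:\theta_i>\tau(n)\}. \tag{5}
$$
3. *At a minimizer, $\lambda V\Sigma A$ is diagonal in the basis $(u_i)$, with entries $(1+O(\delta))(1-\tau(n)/\theta_i)_+$. The scores $\lambda X_k^\top AX_0$ have variance $1+O(\delta)$.*
4. *At every other critical point in $\Omega$, the Hessian has a negative eigenvalue.*

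Identity (5) is exact at finite $L$. The optimal head reads only the leading principal components of its query, and its output lies in their span for every prompt. The number of components is set by the context length. The optimal scores also have unit variance to leading order, which is the normalization that motivates scaled dot-product attention.

### 2.3 Convergence of gradient flow

Consider
$$
\dot A=-\nabla_A\mathcal R,\qquad \dot V=-\nabla_V\mathcal R. \tag{GF}
$$

**Proposition 2 (Convergence below the risk level).** *Under the assumptions of Theorem 1, there is a null set of initializations outside which every trajectory of (GF) that enters $\Omega$ converges to the set of global minimizers.*

In the proportional regime, a random initialization is enough.

**Theorem 2 (Training from random weights).** *Let $H=1$ and $\kappa\ge1$. Assume*
$$d/\kappa\le L\le\kappa d,\qquad \sigma_1\le\kappa\operatorname{tr}(\Sigma)/d,\qquad\lambda=1/\operatorname{tr}\Sigma .$$
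*Then $\delta\le\kappa(\kappa+1)/L$. Draw the entries of $A(0)$ from $\mathcal N(0,1)$ and those of $V(0)$ from $\mathcal N(0,1/d)$, all independently. There are $c,L_0>0$, depending only on $\kappa$, such that for $L\ge L_0$, with probability at least $1-e^{-cL}$, the flow (GF) converges to the set of global minimizers described in Theorem 1.*

Both matrices start with full rank and with no information about the eigenvectors. Training removes every component below the cutoff.

## 3 Optimal encodings with several heads

Several heads can cancel each other's noise, and their weights may be arbitrarily large. The next result covers all such configurations. Put
$$
n_1=L/e,\qquad n_H=(H-1)L\quad(H\ge2).
$$

**Theorem 3 (Optimal risk of $H$ heads).** *For every $H\ge1$ and $\eta>0$, there is $\delta_0(H,\eta)>0$ such that the following holds whenever $\delta\le\delta_0$. All weights $(A_h,V_h)_{h\le H}$ satisfy*
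$$
\mathcal R\ \ge\ (1-\eta)\,\mathcal E(n_H)+\tfrac12\,\mathbb E\big\|\mathbb E[T\mid X_0]-F_{n_H}X_0\big\|^2. \tag{6}
$$
*Moreover, $\inf\mathcal R\le(1+\eta)\,\mathcal E(n_H)$.*

To leading order, the number of heads and the context length affect the optimal risk only through $n_H$. If a layer has risk $(1+o(1))\mathcal E(n_H)$, then by (6) its mean output equals $F_{n_H}X_0$ up to a mean squared error $o(\mathcal E(n_H))$.

For $H\ge2$, the construction in the proof uses one head to subtract the mean of the context. The other $H-1$ heads divide the retained components among themselves. Theorem 3 makes no claim about the training of several heads.

## 4 Spiked and power-law covariance models

For a spike of extensive rank, the trained weights undergo a sharp transition in the context length.

**Corollary 1 (Rank transition).** *Let $H=1$ and $\Sigma=I+\beta P$, where $\beta>0$ is fixed and $P$ is an orthogonal projection of rank $r$. Let $d\to\infty$ with $r/d$ tending to a limit in $(0,1)$ and $L/r\to\ell\in(0,\infty)$. Train as in Theorem 2, and put*
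$$\ell_c=e\big(\sqrt{1+\beta}-1\big).$$
*With probability tending to one, every limit point of (GF) satisfies the following.*

- *If $\ell<\ell_c$, then $\operatorname{range}(A^\top)=\operatorname{range}(V)=\operatorname{range}(P)$.*
- *If $\ell>\ell_c$, then $A$ and $V$ have full rank.*

A power-law spectrum gives a scaling law with an explicit constant.

**Corollary 2 (Scaling law).** *Let $\sigma_i=i^{-a}$ with $1<a<2$. Fix $H$, and let $L\to\infty$ with $d/L\to\infty$. Then*
$$
\inf\mathcal R\sim\frac1{a-1}\Big(\frac a{2-a}\Big)^a\,n_H^{\,1-a}.
$$
*For $H=1$, the optimal matrices have rank asymptotic to $\frac{2-a}{a}\cdot\frac Le$.*

This corollary concerns optimal weights. These spectra fall outside the assumptions of Theorem 2.

## References

- S. A. Amitsur (1965). Generalized polynomial identities and pivotal monomials. *Trans. Amer. Math. Soc.* 114.
- P. Baldi and K. Hornik (1989). Neural networks and principal component analysis. *Neural Networks* 2.
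- L. Bohbot, C. Letrouit, G. Peyré and F.-X. Vialard (2026). Token sample complexity of attention. *ICML*; arXiv:2512.10656.
- E. Boursier and C. Boyer (2025). Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv preprint.
- R. W. Brockett (1991). Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.* 146.
- A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- V. Castin, P. Ablin, J. A. Carrillo and G. Peyré (2025). A unified perspective on the dynamics of deep transformers. arXiv:2501.18322.
- J. Cavazza, P. Morerio, B. Haeffele, C. Lane, V. Murino and R. Vidal (2018). Dropout as a low-rank regularizer for matrix factorization. *AISTATS*.
- S. Chen, H. Sheen, T. Wang and Z. Yang (2024). Training dynamics of multi-head softmax attention for in-context learning: emergence, convergence, and optimality. *COLT*; arXiv:2402.19442.
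- G. Goel, M. Soltanolkotabi and P. Bartlett (2026). Training dynamics of softmax self-attention: fast global convergence via preconditioning. arXiv:2603.01514.
- J. He, X. Pan, S. Chen and Z. Yang (2025). In-context linear regression demystified. arXiv:2503.12734.
- S. Kobayashi, Y. Akram and J. von Oswald (2024). Weight decay induces low-rank attention layers. *NeurIPS*.
- K.-H. Lee and D. P. Petersen (1976). Optimal linear coding for vector channels. *IEEE Trans. Commun.* 24.
- R. Maulen-Soto and C. Boyer (2026). Attention-based PCA. arXiv:2605.18315.
- P. Mianjy, R. Arora and R. Vidal (2018). On the implicit bias of dropout. *ICML*.
- M. Shub (1987). *Global Stability of Dynamical Systems*. Springer.
- A. Vaswani et al. (2017). Attention is all you need. *NeurIPS*.
- N. Yang (2026). Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895.

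# Appendix

## A Proofs

For $b\in\mathbb R^d$, write
$$p_k(b)=\operatorname{softmax}_k\langle b,Z_k\rangle,\qquad Y_b=\sum_kp_k(b)Z_k,$$
and let $\psi=1-q-6w$. Then $T=\sum_hW_hY_{B_hz}$.

For one head, the functions $q,\psi$ and their derivatives are evaluated at $s=\|Bz\|^2$. We put
$$\bar q=\mathbb Eq,\qquad \bar B=\mathbb E[Y_{Bz}z^\top],\qquad S=\mathbb E[Y_{Bz}Y_{Bz}^\top],$$
so that
$$
\mathcal R=\operatorname{tr}\Sigma-2\langle W,\Theta\bar B^\top\rangle+\operatorname{tr}(WSW^\top). \tag{7}
$$
The matrix $S$ is positive definite. Indeed, for any unit vector $x$, all the $\langle x,Z_k\rangle$ exceed $1$ with positive probability.

### A.1 Proof of Proposition 1

By Lemma 1(i), the risk conditional on $z$ is
$$\|\Theta z\|^2-2(1-q)\langle\Theta z,WBz\rangle+q\|W\|_F^2+\psi\|WBz\|^2.$$
Rearranging gives (2). Since all derivatives of $q$ and $w$ are bounded, $\mathcal R$ is smooth. ∎

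### A.2 Proof of Theorem 1

The constant $K$ depends only on $\varepsilon$ and may change from line to line. Recall that $1/L<\delta$.

**Step 1: a test point.** Let $n=L/e$, $\tau=\tau(n)$, $M=\Theta F_n$ and $U=\Theta-M$. Take
$$B=(M/(n\tau))^{1/2},\qquad W=n\tau B.$$
Then $WB=M$ and $\|W\|_F=n\tau$. The eigenvalues $c_i$ of $B^\top B$ sum to $1$ and are at most $e\delta$, by Lemma 2(iv). Lemma 1(ii) gives
$$\bar q\le L^{-1}\prod_i(1-2c_i)^{-1/2}=(1+O(\delta))/n,\qquad \mathbb E[qzz^\top]\preceq O(1/L)\,I.$$
Since $w\ge0$ and $\Theta^2-U^2\preceq2\theta_1M$, formula (2) yields
$$
\mathcal R\le\|U\|_F^2+(1+O(\delta))n\tau^2+O(\theta_1\tau)=\mathcal E(n)+O(\delta)\,n\tau^2. \tag{8}
$$
By Lemma 2(iii), this is less than $\mathcal E(\varepsilon L)$ when $\delta$ is small.

**Step 2: bounds on $\Omega$.** Fix a point of $\Omega$, and now put $n=\varepsilon L$ and $\tau=\tau(n)$. Let $\Pi_z$ be the projection onto the span of $Bz$. Lemma 1(i) gives
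$$\operatorname{Cov}(Y_{Bz}\mid z)\succeq q(I-\Pi_z).$$
The matrix $\mathbb E[q\Pi_z]$ has trace at most $\bar q$, so at most one of its eigenvalues exceeds $\bar q/2$. Hence $\mathbb E[q(I-\Pi_z)]\succeq\bar qP/2$ for a projection $P$ of corank at most one.

Split the risk into bias and variance, and project the bias onto linear functions of $z$. This gives
$$
\begin{aligned}
\mathcal R&\ge\|\Theta-W\bar B\|_F^2+\frac{\bar q}2\|WP\|_F^2\\
&\ge\|\Theta-W\bar B\|_F^2+2\tau\|WP\bar B\|_*-\frac{2\tau^2\|\bar B\|_F^2}{\bar q}.
\end{aligned}
$$
Since $\mathcal R\le\mathcal E(n)$, Lemma 2(ii) with $r=1$ implies
$$2\|\bar B\|_F^2/\bar q\ge n-2\theta_1/\tau\ge(\varepsilon-2\delta)L.$$
On the other hand, Bessel's inequality, Lemma 1(iii) and Jensen's inequality give $\|\bar B\|_F^2\le2\ln(L\bar q)$. Therefore $L\bar q\le K$.

Let $c_i$ be the eigenvalues of $B^\top B$. For any fixed $s_0$ and large $L$, Lemma 1(ii) gives $Lq(s)\ge\frac12e^{\min(s,s_0)}$. Thus $\mathbb Ee^{\min(s,s_0)}\le2K$. We use this in two ways.

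- A standard Gaussian $g$ has $\mathbb Ee^{g^2/2}=\infty$. We can therefore choose $s_0$ and $c_*<1/2$ with $\mathbb Ee^{\min(c_*g^2,s_0)}>2K$. This forces $\max_ic_i\le c_*$.
- The Paley–Zygmund inequality gives $\mathbb P(s\ge\frac12\sum c_i)\ge1/12$. Taking $e^{s_0}>24K$ then bounds $\sum c_i$.

Thus, on $\Omega$,
$$
1\le L\bar q\le K,\qquad \sum_ic_i\le K,\qquad\max_ic_i\le c_*<\tfrac12. \tag{9}
$$
So $B$ is bounded on $\Omega$. Since $S$ is continuous and positive definite, (7) bounds $W$ as well. Hence $\Omega$ is compact, and the minimum of $\mathcal R$ is attained.

Finally, $\|\Theta-W\bar B\|_F^2\le\mathcal E(n)$, so Lemma 2(ii) with $r=0$ gives $\|W\bar B\|_*\ge n\tau/2$. Since $\|\bar B\|_F\le K$, we obtain
$$
\theta_1/\|W\|_F\le K\delta\quad\text{on }\Omega. \tag{10}
$$

**Step 3: eliminating the value matrix.** After a key rotation, $B=\sum_i\sqrt{c_i}\,e_ie_i^\top$ for an orthonormal basis $(e_i)$. Put $z_i=\langle e_i,z\rangle$, so that $s=\sum c_iz_i^2$. Define
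$$
\rho_i=e_i^\top\Sigma e_i,\quad\alpha_i=\mathbb E[z_i^2(1-q)],\quad\gamma_i=\mathbb E[z_i^2\psi],\quad D_i=\bar q+c_i\gamma_i .
$$
By Lemma 1(i) and sign symmetry, $\bar B$ and $S$ are diagonal in this basis, with entries $\sqrt{c_i}\alpha_i$ and $D_i$. At a critical point, $W$ minimizes the quadratic (7). Hence
$$
W=\Theta\sum_i\frac{\sqrt{c_i}\,\alpha_i}{D_i}e_ie_i^\top,\qquad
\mathcal R=\operatorname{tr}\Sigma-\Gamma(c), \tag{11}
$$
where $\Gamma(c)=\sum_i\rho_ig_i$ and $g_i=c_i\alpha_i^2/D_i$.

Let $v=\|W\|_F^2$ and $\pi_i=\rho_i\alpha_i^2/(vD_i^2)$, so that $\sum_ic_i\pi_i=1$. Differentiating in $c_i$ gives
$$
\partial_i\Gamma=\bar qv\big(\pi_i-\mathbb E[z_i^2\,\omega_{c,\pi}]\big), \tag{12}
$$
where
$$
\omega_{c,\pi}=\frac1{\bar q}\Big[q'+\sum_jc_j\pi_jz_j^2\Big(\frac{2D_j}{\alpha_j}q'+c_j\psi'\Big)\Big].
$$

At a critical point, $\partial_i\Gamma=0$ whenever $c_i>0$. If $c_i=0$, replace $\sqrt{c_i}$ by a real parameter $t$ and keep $W$ optimal. The second derivative of the risk along this curve is $-2\partial_i\Gamma$ at $t=0$. Therefore
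$$
\nabla^2\mathcal R\succeq0\quad\Longrightarrow\quad\partial_i\Gamma\le0\ \text{ whenever }c_i=0. \tag{13}
$$

**Step 4: all the $c_i$ are small.** Consider a critical point in $\Omega$. By (9), the expectation of $e^s$ times any monomial of bounded degree in the $z_i$ is at most $K$. Lemma 1(ii) then gives
$$\alpha_i,\gamma_i=1+O(1/L),\qquad \mathbb E[z_i^2z_j^2(|q'|+|\psi'|)]\le K/L.$$
We also have $\mathbb E[z_i^2s]\le3\sum_jc_j$, so $\mathbb E[z_i^2\mathbf 1\{s\le6\sum_jc_j\}]\ge1/2$. On that event $Lq'\ge1/2$, and $q'\ge0$ everywhere. It follows that
$$
\mathbb E[z_i^2\omega_{c,\pi}]\ge\frac1K-K\sum_jc_j^2\pi_j-\frac KL .
$$
Since $D_j\ge c_j/2$, inequality (10) gives $c_j\sqrt{\pi_j}\le2\theta_1/\sqrt v\le K\delta$. By Cauchy–Schwarz,
$$\sum_jc_j^2\pi_j\le K\delta\sum_jc_j\sqrt{\pi_j}\le K\delta\Big(\sum_jc_j\Big)^{1/2}.$$
Thus (12) implies $\pi_i\ge1/K$ whenever $c_i>0$. Consequently $\max_ic_i\le K\delta$.

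**Step 5: exact alignment.** Let $\chi$ be an independent $\chi^2_2$ variable. The size-biased version of $\chi_1^2$ is $\chi_3^2$, so
$$\mathbb E[z_i^2\phi(s)]=\mathbb E\phi(s+c_i\chi)$$
for bounded $\phi$. Hence $\alpha_i=\alpha(c_i)$ and $\gamma_i=\gamma(c_i)$, where
$$\alpha(y)=1-\mathbb Eq(s+y\chi),\qquad\gamma(y)=\mathbb E\psi(s+y\chi).$$
On $[0,K\delta]$, both functions are $1+O(1/L)$ and have derivative $O(1/L)$. Since $\bar q\ge1/L$, for $0<y\le K\delta$ we have
$$
\frac{d}{dy}\ln\frac{y\alpha(y)^2}{\bar q+y\gamma(y)}=\frac{\bar q}{y(\bar q+y\gamma(y))}+O(1/L)>0.
$$
So $g_i=g_j$ if and only if $c_i=c_j$. The matrices $\mathsf G=\sum g_ie_ie_i^\top$ and $B^\top B$ therefore have the same eigenspaces.

Replace $B$ by $BQ^\top$, with $Q$ orthogonal, and keep $W$ optimal. The risk becomes $\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma Q\mathsf GQ^\top)$. As in Brockett (1991), stationarity at $Q=I$ means that $\mathsf G$ commutes with $\Sigma$. Hence so does $B^\top B$.

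The risk is invariant under the compact group $\mathcal G$ of maps
$$(B,W)\mapsto(OBQ^\top,QWO^\top),$$
where $O,Q$ are orthogonal and $Q$ commutes with $\Sigma$. Modulo $\mathcal G$, we may now assume that $e_i=u_i$ and $\rho_i=\sigma_i$.

**Step 6: a perturbed water-filling equation.** By Steps 2 and 4, the vector $c$ lies in the convex set
$$\mathcal C=\Big\{c\ge0:\ \sum_ic_i\le K,\ \max_ic_i\le K\delta\Big\}.$$
We use two pieces of notation.

- The symbol $\mathsf r$ denotes a function on $\mathcal C$ that is $O(1)$ and $O(1)$-Lipschitz for the $\ell^1$ norm, uniformly in any indices.
- The symbol $\mathsf s_j$ denotes a function of the form $c_j(c_j\mathsf r+\mathsf r/L)$.

These functions may differ between occurrences, but they never depend on the critical point considered. The product rule gives
$$
|\mathsf s_j|\le K\delta c_j,\qquad\sum_j|\mathsf s_j(c)-\mathsf s_j(c')|\le K\delta\|c-c'\|_1. \tag{14}
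$$

Differentiating an expectation in $c_l$ inserts a factor $z_l^2$ and one more derivative in $s$. By Lemma 1(ii), every expression $L\,\mathbb E[z_{i_1}^2\cdots z_{i_m}^2\phi(s)]$ is therefore of type $\mathsf r$, where $m$ is bounded and $\phi$ is a derivative of $q$ or $w$ of bounded order, possibly zero. The same holds for $L^2\,\mathbb E[q-q']$. In particular, $\bar q=\mathsf r/L$, $\gamma_j=1+\mathsf r/L$ and $D_j=c_j\mathsf r+\mathsf r/L$.

For $c\in\mathcal C$, consider the linear system
$$\hat\pi_i=\mathbb E[z_i^2\omega_{c,\hat\pi}],\qquad 1\le i\le d.$$
Each row has the form $\hat\pi_i=\mathsf r+\sum_j\mathsf s_j\hat\pi_j$. By (14), the coefficient matrix has $\ell^\infty$ operator norm $O(\delta)$, and it is $O(\delta)$-Lipschitz in $c$. The Neumann series gives a unique solution, whose entries are of type $\mathsf r$.

Put $\hat\pi_0=\mathbb E\omega_{c,\hat\pi}$ and $\alpha_0=1-\bar q$. Then
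$$
\hat\pi_0=1+\mathsf r/L+\sum_j\mathsf s_j,\qquad
\hat\pi_i=\hat\pi_0+c_i\mathsf r,\qquad
\alpha_i=\alpha_0+c_i\mathsf r. \tag{15}
$$
The first identity uses $\mathbb Eq'/\bar q=1+\mathsf r/L$. The other two follow from $\mathbb E[(z_i^2-1)f]=\mathbb E[z_i\partial_{z_i}f]$, because every occurrence of $z_i$ in $q$ and $\omega$ carries a factor $c_i$. Consequently
$$
\frac{D_i\sqrt{\hat\pi_i}}{\alpha_i}=\frac{\sqrt{\hat\pi_0}}{\alpha_0}\big(\bar q+c_i+\zeta_i(c)\big),
$$
for a fixed function $\zeta_i$ of type $\mathsf s_i$.

Now return to a critical point. The function $\omega_{c,\pi}$ involves $\pi_j$ only when $c_j>0$, and for those $j$ the expression (12) vanishes. Hence the vector $(\mathbb E[z_i^2\omega_{c,\pi}])_i$ solves the linear system, and so it equals $\hat\pi(c)$.

Set $\hat\tau=\bar q\sqrt{v\hat\pi_0}/\alpha_0$. By (12), $\partial_i\Gamma$ has the sign of $\sqrt{\pi_i}-\sqrt{\hat\pi_i}$. This is the sign of
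$$\bar q(\theta_i/\hat\tau-1)-c_i-\zeta_i(c).$$
Therefore
$$
c_i+\zeta_i(c)=\bar q\,\mathbf 1\{i\in I\}\,(\theta_i/\hat\tau-1)_+,\qquad1\le i\le d, \tag{16}
$$
where $I$ is the support of $c$. If the Hessian is positive semidefinite, (13) shows that (16) also holds with $I=\{1,\dots,d\}$.

**Step 7: uniqueness.** At a critical point, $\sum c_i\hat\pi_i=1$. By (15),
$$
\sum_ic_i=\Big(1-\sum_i\mathsf s_i\Big)\Big/\hat\pi_0 .
$$
The right side is $1+O(\delta)$ and is $O(\delta)$-Lipschitz on $\mathcal C$. Moreover, $\ln(L\bar q)$ vanishes at $c=0$, and its partial derivatives on $\mathcal C$ are $\mathbb E[z_i^2q']/\bar q=1+O(\delta)$. At a critical point we thus have
$$
\sum_ic_i=1+O(\delta),\qquad L\bar q=e\,(1+O(\delta)). \tag{17}
$$
For two critical points $c,c'$ at distance $h=\|c-c'\|_1$, the same facts give
$$
\Big|\sum_i(c_i-c_i')\Big|\le K\delta h,\qquad\Big|\frac{\bar q(c)}{\bar q(c')}-1\Big|\le K\delta h. \tag{18}
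$$

Suppose that both satisfy (16) with the same $I$, each with its own value of $\hat\tau$. The function $(\theta_i/\hat\tau-1)_+$ is nonincreasing in $\hat\tau$ for every $i$. Hence the entries of
$$y=c+\zeta(c)-\frac{\bar q(c)}{\bar q(c')}\big(c'+\zeta(c')\big)$$
are all nonnegative or all nonpositive. By (14) and (18), $\|y-(c-c')\|_1\le K\delta h$. It follows that
$$
h\le\|y\|_1+K\delta h=\Big|\sum_iy_i\Big|+K\delta h\le3K\delta h.
$$
For small $\delta$, this forces $h=0$.

There is thus at most one critical vector $c$ for each support. So the critical points in $\Omega$ form finitely many $\mathcal G$-orbits.

Taking $I=\{1,\dots,d\}$, at most one vector $c$ has a positive semidefinite Hessian, and it must be the vector of the global minimizers. By uniqueness, $c_i=c_j$ whenever $\sigma_i=\sigma_j$. So $B^\top B$ is the same at all minimizers, and they differ only by key rotations. This proves assertions 1 and 4.

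**Step 8: the minimizer.** By (14) and (16),
$$c_i=(1+O(\delta))\,\bar q\,(\theta_i/\hat\tau-1)_+\quad\text{for all }i.$$
Summing and using (17) gives $\hat\tau=\tau(n)$ with $n=(1+O(\delta))L/e$. Also, $c_i>0$ exactly when $\theta_i>\hat\tau$. Together with (11), this proves (5).

Finally, $\lambda V\Sigma A=WB\Theta^{-1}$ is diagonal with entries
$$c_i\alpha_i/D_i=(1+O(\delta))(1-\hat\tau/\theta_i)_+.$$
The variance of the scores is $\sum c_i=1+O(\delta)$. ∎

### A.3 Proof of Proposition 2

The flow exists for all positive times because $\mathcal R\ge0$. A trajectory that enters the compact set $\Omega$ stays there. Its limit set is then a connected set of critical points. By Step 7, this set lies in one of finitely many compact $\mathcal G$-orbits.

The group acts by invertible linear maps, so the number of negative Hessian eigenvalues is constant on each orbit. By Theorem 1, this number is positive on every nonoptimal orbit. Lemma 3 shows that these orbits attract only a null set. ∎

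### A.4 Proof of Theorem 2

Rescaling $\Sigma$ only rescales time, so assume $\sigma_1=1$. From $L\tau(L)\ge\sum_i(\theta_i-\tau(L))$ we get $\tau(L)\ge\operatorname{tr}\Sigma/(L+d)$. This proves the bound on $\delta$.

The initialization has a density. By Proposition 2 and Lemma 2(iii), it suffices to show that the risk falls below $\operatorname{tr}\Sigma-\varepsilon L$ for some small $\varepsilon=\varepsilon(\kappa)$. In this proof, $K$ depends on $\kappa$ but not on $\varepsilon$.

**The initial point.** Put $G=\Theta B(0)^\top\Theta=\lambda\Sigma A(0)^\top\Sigma$. We have
$$\mathbb E\|G\|_F^2=(\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma)^2\ge\kappa^{-2},$$
and $\|G\|_F$ is a $(\kappa/d)$-Lipschitz function of $A(0)$. By Gaussian concentration, with probability at least $1-e^{-cL}$,
$$
\|G\|_F\ge\frac1{2\kappa},\qquad\|G\|_{\rm op}\le\|B(0)\|_{\rm op}\le\frac{3\kappa}{\sqrt d},\qquad\|V(0)\|_{\rm op}\le3 .
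$$
We work on this event.

If $\|B-B(0)\|_F\le1/4$ and $L$ is large, then $\|B\|_F\le K$ and $\|B\|_{\rm op}\le1/2$. Lemma 1 then gives
$$
\|\bar B-B\|_F\le K/L,\qquad\operatorname{tr}S\le d\bar q+\|B\|_F^2\le K. \tag{19}
$$
In particular, (7) gives $\mathcal R(0)\le\operatorname{tr}\Sigma+K\sqrt L\le\operatorname{tr}\Sigma+\varepsilon L$ for large $L$.

**The risk must decrease.** Suppose that the risk never falls below $\operatorname{tr}\Sigma-\varepsilon L$. Then
$$
\int_0^\infty\|\nabla\mathcal R\|^2\,dt\le2\varepsilon L. \tag{20}
$$
By Cauchy–Schwarz, the parameters move by at most $\sqrt2\,\varepsilon^{3/4}L$ up to time $t_1=\sqrt\varepsilon L$. On $[0,t_1]$ we therefore have
$$\|B-B(0)\|_F\le K\varepsilon^{3/4},\qquad\|W\|_F\le K\varepsilon^{3/4}L,$$
and (19) applies if $\varepsilon$ is small. Since $\mathcal R\le\mathcal R(0)$, formula (7) gives $\operatorname{tr}(WSW^\top)\le K\varepsilon^{3/4}L$.

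Now differentiate (7) with respect to $V$ in the direction $G$:
$$
\begin{aligned}
\tfrac12\langle\nabla_V\mathcal R,G\rangle
&=-\langle G,\Theta\bar B^\top\Theta\rangle+\operatorname{tr}(G\Theta SW^\top)\\
&\le-\|G\|_F^2+K(\varepsilon^{3/4}+1/L)+\|G\|_{\rm op}\big(\operatorname{tr}S\cdot\operatorname{tr}(WSW^\top)\big)^{1/2}\\
&\le-\frac1{4\kappa^2}+K(\varepsilon^{3/8}+1/L).
\end{aligned}
$$
Since $\|G\|_F\le3\kappa$, we get $\|\nabla\mathcal R\|^2\ge1/K$ on $[0,t_1]$ when $\varepsilon$ is small and $L$ is large. Then (20) requires $\sqrt\varepsilon L/K\le2\varepsilon L$, which fails for small $\varepsilon$. ∎

### A.5 Proof of Theorem 3

Put $n=n_H$, $\tau=\tau(n)$, $M=\Theta F_n$ and $U=\Theta-M$. By Lemma 2,
$$
\tau\theta_1\le e\delta\,n\tau^2\le e\delta\,\mathcal E(n). \tag{21}
$$

**Upper bound.** For $H=1$, use (8). For $H\ge2$, split the eigenpairs of $M$ into $H-1$ groups, assigning each in turn to the group of smallest trace. This gives $M=\sum_{h<H}M_h$, where the $M_h$ have orthogonal ranges and $\operatorname{tr}M_h\le L\tau+\theta_1$. Take
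$$
B_h=tM_h^{1/2},\quad W_h=\frac{L}{(L-1)t}M_h^{1/2}\quad(h<H),\qquad B_H=0,\quad W_H=-\sum_{h<H}W_h .
$$
Let $\hat S$ be the unbiased sample covariance of $Z_1,\dots,Z_L$. The derivative of $b\mapsto Y_b$ is bounded by $\max_k\|Z_k\|^2$, and it equals $\frac{L-1}L\hat S$ at $b=0$. Hence, as $t\to0$,
$$T\to\sum_{h<H}M_h^{1/2}\hat SM_h^{1/2}z\quad\text{in mean square.}$$
We have $\mathbb E\hat S=I$ and $\operatorname{Cov}(\hat Sb)=(\|b\|^2I+bb^\top)/(L-1)$. The limiting risk is therefore
$$
\|U\|_F^2+\sum_{h<H}\frac{(\operatorname{tr}M_h)^2+\operatorname{tr}M_h^2}{L-1}
\le\|U\|_F^2+\frac{n\tau(L\tau+2\theta_1)}{L-1}.
$$
By (21), this is at most $(1+O(H\delta))\mathcal E(n)$.

**Lower bound.** Fix arbitrary weights and a small $\epsilon>0$. Given $z$, put
$$b_h=B_hz,\qquad a_h=1-q(\|b_h\|^2),\qquad f_h=Lp_1(b_h).$$
Then $\mathbb E[T\mid z]=Jz$, where $J=\sum_ha_hW_hB_h$ depends on $z$. Define
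$$\nu(z)=\mathbb E[\|T-Jz\|^2\mid z],\qquad N=U+(M-J)/2.$$
Expanding squares gives
$$
\mathcal R+\|U\|_F^2-\tfrac12\mathbb E\|(M-J)z\|^2=\mathbb E\big[2\|Nz\|^2+\nu(z)\big]. \tag{22}
$$

Apply Lemma 5 to the two fixed families
$$(B_1,\dots,B_H)\quad\text{and}\quad(U+M/2,\ W_1B_1,\dots,W_HB_H).$$
Both conclusions hold on an event of probability at least $1-2\epsilon$. Fix $z$ in this event. We bound the two terms on the right of (22), with expectations taken over the context only.

*The bias term.* The matrix $N$ lies in the span of the second family. So there is $\hat N$ with
$$\|\hat N\|_F^2\le(1+\epsilon)\|Nz\|^2,$$
where the rank of $N-\hat N$ is bounded in terms of $H$ and $\epsilon$.

*The variance term.* Let $P$ project onto $\{b_1,\dots,b_H\}^\perp$. The vectors $PZ_k$ are independent of the vectors $(I-P)Z_k$, which determine all attention weights. Conditioning on the latter gives
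$$
\nu(z)\ge\sum_k\mathbb E\Big\|\sum_hp_k(b_h)W_hP\Big\|_F^2=\frac1L\,\mathbb E\Big\|\sum_hf_hW_hP\Big\|_F^2. \tag{23}
$$

Let $\mathcal F=\operatorname{span}(f_h)$, and let $\hat B_h$ be the matrices given by Lemma 5 for the first family. Since $\mathbb E[f_hZ_1]=a_hb_h$, every $\phi=\sum x_hf_h$ satisfies
$$\Big\|\sum_hx_ha_h\hat B_h\Big\|_F^2\le(1+\epsilon)\|\mathbb E[\phi Z_1]\|^2.$$
In particular, $f_h\mapsto a_h\hat B_h$ extends to a well-defined linear map $\mathsf B$ on $\mathcal F$.

Take an orthonormal basis $(\phi_j)$ of $\mathcal F$, and put $\tilde W_j=\sum_h\mathbb E[f_h\phi_j]W_hP$. By (23), $\sum_j\|\tilde W_j\|_F^2\le L\nu(z)$. Define
$$\hat J=\sum_ha_hW_hP\hat B_h=\sum_j\tilde W_j\,\mathsf B(\phi_j).$$
The rank of $J-\hat J$ is bounded in terms of $H$ and $\epsilon$, since $I-P$ has rank at most $H$. Cauchy–Schwarz and Lemma 4 give
$$
\|\hat J\|_*^2\le\sum_j\|\tilde W_j\|_F^2\sum_j\|\mathsf B(\phi_j)\|_F^2\le(1+\epsilon)^2\,n\,\nu(z).
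$$

*Combining the two bounds.* Let $Q$ project onto the orthogonal complement of the ranges of $N-\hat N$ and $J-\hat J$. Its corank is at most some $r=r(H,\epsilon)$. Since $\|QU\|_{\rm op}\le\tau$,
$$
\begin{aligned}
(1+\epsilon)^2\big(2\|Nz\|^2+\nu(z)\big)
&\ge2\|\hat N\|_F^2+\|\hat J\|_*^2/n\\
&\ge4\langle QU,N\rangle-2\|QU\|_F^2+2\langle QU,J\rangle-n\tau^2\\
&=2\langle QU,\Theta\rangle-n\tau^2\\
&\ge\mathcal E(n)+\|U\|_F^2-2r\tau\theta_1 .
\end{aligned}
$$
The last line uses Lemma 2(i).

Insert this into (22), whose integrand is nonnegative off the event. Using (21) and $\|U\|_F^2\le\mathcal E(n)$, we obtain
$$
\mathcal R-\tfrac12\mathbb E\|(M-J)z\|^2\ge\big(1-O(\epsilon)-O(r\delta)\big)\mathcal E(n).
$$
Choose $\epsilon$ first and then $\delta_0$. Since $Mz=F_nX_0$, this proves (6). ∎

### A.6 Proof of Corollaries 1 and 2

In Corollary 1, Theorem 2 applies and $\delta\to0$. The spike is always retained, because $\tau(n)<\theta_1$. The other components are discarded exactly when $\tau(n)\ge1$, that is, when $n\le r(\sqrt{1+\beta}-1)$. It remains to use $n\sim L/e$.

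In Corollary 2, write $\tau(n)=k^{-a/2}$ for $n$ of order $L$. Riemann sums give $n\sim ak/(2-a)$ and
$$
\mathcal E(n)=k^{-a/2}\sum_{i\le k}i^{-a/2}+\sum_{k<i\le d}i^{-a}\sim\frac{a\,k^{1-a}}{(2-a)(a-1)} .
$$
In particular, $\delta=O(L^{a/2-1})\to0$. Theorems 1 and 3 give the claims. ∎

## B Technical results

### B.1 Gaussian computations

Moment formulas of the kind in (i) are standard consequences of Stein's lemma; compare Chen et al. (2024).

**Lemma 1.** *Let $s=\|b\|^2$.*

*(i) $\mathbb EY_b=(1-q)b$ and $\mathbb E[Y_bY_b^\top]=qI+\psi\,bb^\top$.*

*(ii) The functions $q,w$ are smooth on $[0,\infty)$, with $w\ge0$, $q'\ge0$ and $1/L\le q\le\min(1,e^s/L)$. For each $j\ge0$ there is $K_j$, independent of $L$, such that*
$$|q^{(j)}|+|w^{(j)}|\le K_j\,q,\qquad|(q-q')^{(j)}|\le K_j\,e^{3s}/L^2 .$$
*As $L\to\infty$, both $Lq$ and $Lq'$ tend to $e^s$ locally uniformly.*

*(iii) $\|\mathbb EY_b\|^2\le2\ln(Lq)$.*

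*Proof.* Let $\partial_k$ denote the derivative in the $k$-th score, so that $\partial_lp_k=p_k(\mathbf 1\{k=l\}-p_l)$.

(i) Gaussian integration by parts gives
$$\mathbb EY_b=b\,\mathbb E\sum_k\partial_kp_k,\qquad\mathbb E[Y_bY_b^\top]=qI+bb^\top\,\mathbb E\sum_{k,l}\partial_k\partial_l(p_kp_l).$$
The first sum is $1-P_2$. For the second, $\sum_l\partial_l(p_kp_l)=p_k+p_k^2-2p_kP_2$. Applying $\sum_k\partial_k$ gives $1-P_2-6P_3+6P_2^2$.

(ii) For a polynomial $\Phi$ in the weights, the heat equation gives $\frac d{ds}\mathbb E\Phi=\frac12\mathbb E\Delta\Phi$. Direct computation yields
$$
\Delta P_j=j\big[(j-1)P_j-2jP_{j+1}+(j+1)P_2P_j\big],
$$
$$
\langle\nabla P_i,\nabla P_j\rangle=ij\big[P_{i+j}-P_iP_{j+1}-P_jP_{i+1}+P_2P_iP_j\big].
$$
Chebyshev's association inequality gives $P_2P_j\le P_{j+1}$. Hence $w\ge0$ and $\frac12\Delta P_j\le\binom j2P_j$. Since $P_j=L^{1-j}$ at $s=0$, Grönwall's lemma gives
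$$q\le e^s/L,\qquad\mathbb EP_3\le e^{3s}/L^2.$$
Also $1/L\le P_2\le1$, and $q-q'=\mathbb E[4P_3-3P_2^2]$.

Give $P_j$ the weight $j-1$. By the two identities above, $\Delta$ maps a monomial in $P_2,P_3,\dots$ to a combination of monomials of at least the same weight, with coefficients independent of $L$. A monomial of weight at least one is at most $P_2$. A monomial of weight at least two is at most $P_3$. This proves the derivative bounds.

The limits follow from $(e^{-s}Lq)'=O(e^{2s}/L)$ and $Lq(0)=1$. For monotonicity, let $\Lambda(t)=\ln\sum_ke^{t\xi_k}$. At $t=\sqrt s$ we have $\ln P_2=\Lambda(2t)-2\Lambda(t)$, which is nondecreasing because $\Lambda$ is convex.

(iii) Let $f=Lp_1(b)$ and $m=\mathbb EY_b=\mathbb E[fZ_1]$. Then $\mathbb Ef=1$ and $\mathbb Ef^2=Lq$. Jensen's inequality for the probability measure with density $f$ gives
$$\|m\|^2-\mathbb E[f\ln f]=\mathbb E\big[f\ln(e^{\langle m,Z_1\rangle}/f)\big]\le\|m\|^2/2.$$
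It also gives $\mathbb E[f\ln f]\le\ln\mathbb Ef^2$. ∎

### B.2 Optimization preliminaries

**Lemma 2 (Water-filling).** *Let $n>0$, $\tau=\tau(n)$, $M=\Theta F_n$ and $U=\Theta-M$.*

*(i) We have $\operatorname{tr}M=n\tau$, $\|U\|_{\rm op}\le\tau$ and $\mathcal E(n)=\langle U,\Theta\rangle=\|U\|_F^2+n\tau^2$. If $Q$ is an orthogonal projection of corank at most $r$, then $\langle QU,\Theta\rangle\ge\mathcal E(n)-r\tau\theta_1$.*

*(ii) If $\operatorname{rank}(M'-M'')\le r$, then*
$$\|\Theta-M'\|_F^2+2\tau\|M''\|_*\ge\mathcal E(n)+n\tau^2-2r\tau\theta_1.$$

*(iii) Formula (3) holds. Moreover, $\mathcal E(n')\ge\mathcal E(n)+(n-n')\tau^2$ for all $n'>0$, and $\mathcal E(n)\ge\operatorname{tr}\Sigma-\sigma_1n$.*

*(iv) The function $\tau(n)$ decreases, $n\tau(n)$ increases, and $\theta_1/(n\tau(n))\le\delta\max(1,L/n)$.*

*Proof.* The eigenvalues of $M$ and $U$ are $(\theta_i-\tau)_+$ and $\min(\theta_i,\tau)$. This gives (i) and (iv).

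For (ii), let $Q$ project onto the orthogonal complement of the range of $M'-M''$. Add the inequalities
$$\|\Theta-M'\|_F^2\ge2\langle QU,\Theta-M'\rangle-\|U\|_F^2,\qquad2\tau\|M''\|_*\ge2\langle QU,M'\rangle,$$
and use (i).

For (iii), combine the case $r=0$ of (ii) with $x^2/n'\ge2\tau x-n'\tau^2$. For every $M'$, this gives
$$\|\Theta-M'\|_F^2+\|M'\|_*^2/n'\ge\mathcal E(n)+(n-n')\tau^2.$$
Equality holds for $n'=n$ and $M'=M$. This proves (3), and then the first inequality. Finally, $\operatorname{tr}\Sigma-\mathcal E(n)=\langle M,\Theta\rangle\le\theta_1n\tau\le\sigma_1n$. ∎

The next lemma is a version of the cone argument behind the center-stable manifold theorem (Shub, 1987). We include the proof because our critical points are not isolated.

**Lemma 3 (Avoidance of saddle sets).** *Let $f\ge0$ be smooth. Let $\mathcal O$ be a compact set of critical points on which the number of negative Hessian eigenvalues is constant and positive. Then the set of points whose gradient trajectory converges to $\mathcal O$ is Lebesgue null.*

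*Proof.* By compactness, there is $\gamma>0$ such that the spectrum of $\nabla^2f$ avoids $(-3\gamma,-\gamma)$ near $\mathcal O$. The spectral projections $P^-(x)$ and $P^+(x)$ below and above this gap are smooth there.

For two nearby trajectories $x,y$, put $h=y-x$ and $\mathcal Q=\|P^-(x)h\|^2-\|P^+(x)h\|^2$. Since $\dot h=-\nabla^2f(x)h+O(\|h\|^2)$,
$$
\dot{\mathcal Q}\ge4\gamma\mathcal Q+\big(2\gamma-K\|h\|-K\|\nabla f(x)\|\big)\|h\|^2 .
$$
Choose $r>0$ small. Then choose a closed neighborhood of $\mathcal O$ on which $\|\nabla f\|<\min(r,\gamma r/2)$. Let $\mathcal Z$ be the closed set of points whose forward trajectory stays in this neighborhood.

Suppose $x,y\in\mathcal Z$ satisfy $\|h\|<r$ and $\mathcal Q>0$. Then $\mathcal Q$ grows exponentially until $\|h\|=r$. At that time,
$$\|\nabla f(y)-\nabla f(x)\|\ge3\gamma r/\sqrt2-Kr^2\ge\gamma r,$$
which is a contradiction.

So, near each of its points, $\mathcal Z$ misses an open cone with vertex at that point. It has no Lebesgue density point and is therefore null. The set in the statement is contained in the union of the preimages of $\mathcal Z$ under the flow at integer times, and these preimages are null. ∎

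### B.3 Lemmas for several heads

Let $\mathcal F$ be a finite-dimensional space of square-integrable random variables, with orthonormal basis $(\phi_j)$. Define
$$\operatorname{cap}(\mathcal F)=\sum_j\|\mathbb E[\phi_jZ_1]\|^2.$$
This quantity does not depend on the basis. By Bessel's inequality, adding one dimension to $\mathcal F$ increases it by at most one. Write $f_b=Lp_1(b)$.

**Lemma 4 (Capacity of $H$ heads).** *For every $\epsilon>0$ there is $L_0$ such that, for all $L\ge L_0$, all $d$ and all $b_1,\dots,b_H\in\mathbb R^d$,*
$$\operatorname{cap}\big(\operatorname{span}(f_{b_1},\dots,f_{b_H})\big)\le(1+\epsilon)\,n_H/L .$$

*Proof.* For one vector, with $s=\|b\|^2$, Lemma 1 gives
$$\operatorname{cap}(\operatorname{span}f_b)=\frac{\|\mathbb EY_b\|^2}{Lq}\le\frac{\min\{s,2\ln(Lq)\}}{Lq}.$$
Choose $s_0$ such that $2(\ln y)/y\le\epsilon/e$ for $y\ge e^{s_0}/2$. For large $L$, the capacity is at most $\epsilon/e$ when $s\ge s_0$. When $s\le s_0$, it is at most $(1+\epsilon)se^{-s}\le(1+\epsilon)/e$. This settles $H=1$.

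For $H\ge2$ it suffices to treat $H=2$, since each further vector adds at most one. If $b_1=b_2$, or if some $\|b_h\|^2\ge s_0$, the preceding bounds suffice. In the remaining case, rotation invariance lets us take $b_1\ne b_2$ in the ball $\{\|b\|^2\le s_0\}$ of $\mathbb R^2$.

Let $\varphi_b=\exp(\langle b,Z_1\rangle-\|b\|^2/2)$. By the uniform law of large numbers, $f_b\to\varphi_b$ and $\nabla_bf_b\to\nabla_b\varphi_b$ almost surely, uniformly on this ball. Let $\bar Z$ be the sample mean. We have $\nabla_bf_b=f_b(Z_1-Y_b)$, and Jensen's inequality gives
$$f_b\le e^{\langle b,Z_1-\bar Z\rangle},\qquad\|Y_b\|\le\frac1L\sum_k\|Z_k\|e^{\langle b,Z_k-\bar Z\rangle}.$$
These bounds control all moments uniformly in $L$. Both convergences therefore hold in mean square, uniformly on the ball.

Consider the pair
$$\varphi_{b_1},\qquad(\varphi_{b_2}-\varphi_{b_1})/\|b_2-b_1\|.$$
Its Gram matrix is bounded. It is also uniformly invertible: the first function has mean one, while the second has mean zero and its expectation against $Z_1$ is a unit vector. The corresponding pair built from $f$ is uniformly close to it. So it suffices to prove that $\operatorname{cap}(\operatorname{span}(\varphi_{b_1},\varphi_{b_2}))\le1$.

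Let $G=\begin{pmatrix}x&t\\t&y\end{pmatrix}$ be the Gram matrix of $b_1,b_2$. The Gram matrix $E$ of $\varphi_{b_1},\varphi_{b_2}$ is the entrywise exponential of $G$, and the capacity is $\operatorname{tr}(GE^{-1})$. By the Schur product theorem, $E-G\succeq\mathbf 1\mathbf 1^\top+\frac12G\circ G$. Hence
$$
\det(E-G)\ge\frac{x^2+y^2}2-t^2+\frac{x^2y^2-t^4}4\ge xy-t^2=\det G .
$$
For $2\times2$ matrices, $\det(E-G)=(1-\operatorname{tr}(GE^{-1}))\det E+\det G$. Thus $\operatorname{tr}(GE^{-1})\le1$. ∎

The last lemma allows the coefficients of a linear combination to depend on the query. It is a quantitative Gaussian form of Amitsur's (1965) theorem that locally linearly dependent operators have a nontrivial combination of low rank.

**Lemma 5 (Uniform norm bound up to low rank).** *For every $m\ge1$ and $\epsilon\in(0,1)$, there is $r=r(m,\epsilon)$ with the following property. Let $B_1,\dots,B_m$ be matrices of the same size, with $d$ columns. There are matrices $\hat B_g$ with $\operatorname{rank}(B_g-\hat B_g)\le r$ such that, with probability at least $1-\epsilon$ over $z\sim\mathcal N(0,I_d)$,*
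$$
\Big\|\sum_gx_g\hat B_g\Big\|_F^2\le(1+\epsilon)\Big\|\sum_gx_gB_gz\Big\|^2\quad\text{for all }x\in\mathbb R^m .
$$

*Proof.* If $d\le m$, take $\hat B_g=0$. Otherwise, let $\mathcal B=\operatorname{span}(B_g)$, and let $\phi(B)$ be the Frobenius distance from $B$ to the matrices of rank at most $m$.

Assume first that every nontrivial combination of the $B_g$ is injective. Then $\phi>0$ on $\mathcal B\setminus\{0\}$.

*A bound with a large constant.* The polynomial $\Phi(z)=B_1z\wedge\dots\wedge B_mz$ is nonzero for $z\ne0$. We claim that
$$
\phi(B)\le\frac{\|\nabla\Phi(z)\|_F}{\|\Phi(z)\|}\,\|Bz\|\quad\text{for all }B\in\mathcal B. \tag{24}
$$
A change of basis of $\mathcal B$ multiplies $\Phi$ by a constant. For fixed $z$ and $B\neq0$, we may therefore assume that the vectors $B_gz$ are orthonormal and that $B_1=B/\|Bz\|$.

Let $P$ project onto the orthogonal complement of these vectors. For a coordinate vector $e_j$, one orthogonal component of $\partial_j\Phi(z)$ is $PB_1e_j\wedge B_2z\wedge\dots\wedge B_mz$. Hence $\|\nabla\Phi(z)\|_F\ge\|PB_1\|_F\ge\phi(B_1)$, which proves (24).

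The Hermite expansion gives $\mathbb E\|\nabla\Phi\|_F^2\le m\,\mathbb E\|\Phi\|^2$. The inequality of Carbery and Wright (2001) states that a nonzero real polynomial $p$ of degree at most $l$ satisfies
$$\mathbb P\big(|p(z)|\le t\,\mathbb E|p(z)|\big)\le Cl\,t^{1/l},$$
with $C$ universal. Apply it to $\|\Phi\|^2$, and apply Markov's inequality to $\|\nabla\Phi\|_F^2$. We obtain $K=K(m,\epsilon)$ such that, with probability at least $1-\epsilon/2$,
$$
\phi(B)\le K\|Bz\|\quad\text{for all }B\in\mathcal B. \tag{25}
$$

*Improving the constant.* As in Auerbach's lemma, choose $D_1,\dots,D_m$ in the compact set $\{B\in\mathcal B:\phi(B)\le1\}$ so as to maximize the volume that they span. By Cramer's rule, every $B=\sum y_gD_g$ has $|y_g|\le\phi(B)$.

Fix an integer $k\ge1$. Let $\Pi$ project onto the orthogonal complement of the top $m+k$ left singular vectors of all the $D_g$. Its corank is at most $m(m+k)$, and
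$$\|\Pi D_g\|_F\le1,\qquad\|\Pi D_g\|_{\rm op}\le k^{-1/2}.$$
The variable $\langle\Pi D_gz,\Pi D_hz\rangle$ has mean $\langle\Pi D_g,\Pi D_h\rangle$ and variance at most $2/k$. Take $k=k(m,\epsilon)$ large. With probability at least $1-\epsilon/2$, the absolute deviations of these $m^2$ variables sum to at most $\epsilon/K^2$.

When (25) also holds, every $B\in\mathcal B$ satisfies
$$
\|\Pi B\|_F^2\le\|\Pi Bz\|^2+\epsilon K^{-2}\phi(B)^2\le(1+\epsilon)\|Bz\|^2 .
$$
So we may take $\hat B_g=\Pi B_g$.

*The general case.* Append to each $B_g$ a stack of $m$ blocks of size $d\times d$, with $tI$ in position $g$ and zeros elsewhere. For $t>0$, every nontrivial combination of the enlarged matrices is injective. Apply the case just proved, and then discard the appended rows of the resulting matrices.

This gives bounded matrices $\hat B_g^t$ with $\operatorname{rank}(B_g-\hat B_g^t)\le r$. On an event of probability at least $1-\epsilon$, they satisfy the desired inequality with an extra term $(1+\epsilon)t^2\|x\|^2\|z\|^2$ on the right.

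Let $t\to0$ along a sequence on which the $\hat B_g^t$ converge. The rank bound passes to the limit. The desired inequality holds on the upper limit of the events, which has probability at least $1-\epsilon$. ∎
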